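# On the clock patterns that admit polyhedral synthesis under a deadline in parametric timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer of a real-time system often needs all values of its unknown delays for which a goal can be met. For parametric timed automata (PTAs), this set is sought as a finite union of polyhedra, and it can be computed only in a few subclasses. One of them allows only upper-bound invariants, so that no run ever has to wait. We study how far lower bounds can be restored. The *clock pattern* of a PTA records which clocks are reset, bounded from below and bounded from above along its accepting paths, and forgets the bounds. We define a property of patterns, *bounded descent*, which is decidable in polynomial space, and we prove a dichotomy. If the descent is bounded, the valuations that reach the target, with or without a deadline, form a finite union of polyhedra. This union is computable in doubly exponential time, for any number of clocks and of unbounded rational parameters, and it can have doubly exponential size. If the descent is unbounded, some PTA that follows the pattern, with one loop and at most two parameters, has a non-polyhedral solution set for reachability within one time unit. The positive side includes all PTAs with upper-bound invariants and parametric minimal delays between consecutive transitions.

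## I. Introduction

Real-time systems are often designed before their delays are known. Parametric timed automata [AHV93] extend timed automata [AD94] with parameters that stand for these delays. EF-synthesis asks for the parameter valuations under which a target location is reachable, and the standard form of the answer is a finite union of polyhedra. Even the emptiness of this set is undecidable [AHV93], already with one parameter [Mil00, BBLS15], or with two clocks and two integer parameters [TW26].

Exact synthesis has been obtained in three ways.

The first limits the clocks. With a single clock, the parametric zone graph is finite [ALM20].

The second limits the parameters. Separating lower-bound from upper-bound parameters makes emptiness decidable [HRSV02], but does not give synthesis [JLR15]. Synthesis is possible for integer parameters that are all of one kind [BL09]. It is also possible for bounded parameters when every parametric test updates all clocks [ALR21]. See [ALR22] for a summary.

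The third limits the way clocks are tested. André, Lime and Ramparison [ALR19] introduced the class $\mathrm{PTA}_I^U$, which has no guards and only upper-bound invariants. It admits synthesis for any number of clocks and of unbounded rational parameters. The reason is that every reachable location is reachable in zero time. For the same reason, the class cannot express that an action takes time.

This third restriction concerns only the kind of tests, and not the bounds that appear in them. It raises a general question: which arrangements of resets, lower bounds and upper bounds guarantee exact synthesis, whatever the bounds are?

**Contribution.** We answer this question for reachability under a deadline, with finite unions of polyhedra as the output format. The answer is given by one number, the *descent* of a PTA (Definition 3).

- If the descent is bounded, the solution sets of EF and of time-bounded EF are finite unions of polyhedra, computable in doubly exponential time. Parameters are rational and unbounded, and each may occur in both lower and upper bounds.
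- If the descent is unbounded, some PTA that follows the same pattern has a time-bounded solution set that is not a finite union of polyhedra.
- One can decide in PSPACE which case holds.

Consider the classes of PTAs that are closed under following a pattern (Definition 4) and under adding a deadline. Bounded descent defines the largest such class in which all EF solution sets are polyhedral.

This class contains $\mathrm{PTA}_I^U$, one-clock PTAs, and PTAs with arbitrary upper bounds and parametric minimal delays between consecutive transitions. In the last case the output can already have doubly exponential size. If a minimal delay may span two transitions, emptiness becomes undecidable.

The dichotomy classifies patterns. An individual PTA of unbounded descent may still have a polyhedral solution set, and the results of [BL09, ALR21] are not special cases of ours.

Three of our tools are borrowed. Timed behaviours are treated as constraint graphs of bounded width in [AGK18]. Paths in periodic constraint graphs are pumped in [CJ98, BIL09]. Our profiles adapt the crossing tables of two-way automata [She59].

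**Outline.** Section II defines the descent. Section III treats bounded descent. Section IV treats unbounded descent and derives the dichotomy and the algorithms. Section V applies the results to invariants with minimal delays, and Section VI concludes.

## II. Preliminaries

### A. Clocks, parameters and guards

Let $X$ be a finite set of clocks and $P$ a finite set of parameters. We put $H=|X|+1$. A *valuation* is a map $v:P\to\mathbb Q_{\ge0}$. A *term* $\theta$ is an affine expression in the parameters with integer coefficients.

An *upper atom* is $x<\theta$ or $x\le\theta$, and a *lower atom* is $x>\theta$ or $x\ge\theta$, where $x\in X$. An equality abbreviates two atoms. A *guard* is a conjunction of atoms and of *parameter constraints* $\theta>0$ or $\theta\ge0$. A set of valuations is *polyhedral* if it is a finite union of sets defined by conjunctions of parameter constraints.

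### B. Parametric timed automata

**Definition 1.** A PTA is a tuple $\mathcal A=(L,\ell_0,\ell_f,X,P,E)$. Here $L$ is a finite set of locations, $\ell_0\ne\ell_f$ are the initial and target locations, and $E$ is a finite set of edges $(\ell,g,R,\ell')$ with guard $g$ and reset set $R\subseteq X$. No edge enters $\ell_0$ or leaves $\ell_f$.

Fix a valuation $v$. A state consists of a location and a nonnegative real value for each clock. A transition lets a nonnegative delay pass, checks the guard of an edge, and then applies its resets.

A *path* is a sequence of consecutive edges, and a *loop* is a nonempty path that ends where it starts. A path from $\ell_0$ to $\ell_f$ is *accepting*. It is *feasible* for $v$ if some run follows it, starting with all clocks at $0$.

For reachability, invariants can be moved into guards. Their upper atoms are checked on leaving the location. Their lower atoms are checked on entering it, with the reset clocks replaced by $0$. The whole invariant of $\ell_f$ is checked on entry, and the lower atoms of $\ell_0$ become parameter constraints. We always assume this has been done.

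### C. Problems

Let $\mathrm{Sol}(\mathcal A)$ be the set of valuations for which some accepting path is feasible. *EF-synthesis* asks for this set, and *EF-emptiness* asks whether it is empty.

Let $\mathcal A^{\le\theta}$ be $\mathcal A$ with a fresh clock $z$ that is never reset, and with the atom $z\le\theta$ on every edge entering $\ell_f$. Then $\mathrm{Sol}(\mathcal A^{\le\theta})$ is the solution set of reachability within time $\theta$, that is, of $\mathsf{EF}_{\le\theta}$.

### D. Constraint graphs

An accepting path $\pi=e_1\cdots e_n$ has *positions* $0,\dots,n$. Position $0$ resets all clocks, and position $j\ge1$ carries the guard and resets of $e_j$.

**Definition 2.** The multigraph $G(\pi)$ has the positions as vertices. It has a *step* $j-1\to j$ of weight $0$ for each $j\ge1$. For each atom of $e_j$, with clock $x$ and term $\theta$, let $i<j$ be the last earlier position that resets $x$.

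- A lower atom gives a *lower arc* $i\to j$ of weight $-\theta$.
- An upper atom gives an *upper arc* $j\to i$ of weight $\theta$.

The graph $G^+(\pi)$ also contains the *deadline arc* $n\to0$, which is the upper arc of $z\le1$.

An arc $a\to b$ of weight $\omega$ expresses the constraint $t_a-t_b\le\omega$ on the dates of the positions, strict if the atom is strict. A closed walk is *violated* under $v$ if its weight is negative, or is zero and the walk has a strict arc. We use the following standard facts on difference constraints (see [BY04]).

**Fact 1.** A finite system of difference constraints has a real solution iff no simple cycle is violated. In that case no closed walk is violated, and the projection of the solution set onto a subset of the variables is defined by the tightest simple paths between these variables.

A factor $e_{i+1}\cdots e_j$ has positions $i+1,\dots,j$; a prefix also has position $0$. A factor *contains* an arc if it has both its ends. An arc *jumps over* a factor if it has one end on each side of it. If a simple cycle is not contained in a factor, its maximal subpaths inside that factor are its *strands*.

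### E. A new structural restriction

**Definition 3.** A *descent of length $k$* in $\pi$ consists of a simple cycle $C$ of $G^+(\pi)$ and positions $u_0>u_1>\dots>u_k$ such that:

1. $C$ visits $u_0,\dots,u_k$ in this order within one turn;
2. each interval $[u_{h+1},u_h]$ contains both ends of some lower arc of $G(\pi)$, which need not belong to $C$.

The *descent* of $\mathcal A$ is the supremum of these lengths over all accepting paths, feasible or not.

**Example 1.** Suppose the accepting paths repeat an edge "$x=p$, reset $x$" $m\ge1$ times and end with the guard $x\le0\wedge y\ge1$. One cycle goes from $0$ to the end by the lower arc of $y$ and returns by the upper arcs of $x$. The descent is unbounded, and $\mathrm{Sol}(\mathcal A^{\le1})=\{1/m: m\ge1\}$.

**Definition 4.** The *pattern* of an edge consists of three sets: the clocks in its lower atoms, the clocks in its upper atoms, and the clocks it resets. A PTA $\mathcal B$ over the same clocks *follows the pattern of* $\mathcal A$, written $\mathcal B\sqsubseteq\mathcal A$, if each accepting path of $\mathcal B$ has the same sequence of patterns as some accepting path of $\mathcal A$.

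For instance, $\mathcal B$ may be obtained by unfolding $\mathcal A$, deleting edges and changing terms. Weights and parallel copies of arcs do not affect the descent. Hence the descent of $\mathcal B$ is at most that of $\mathcal A$, and $\mathcal A^{\le\theta}$ has the same descent as $\mathcal A$.

## III. The power of bounded descent

Fix a PTA $\mathcal A$ of descent at most $K$. We show that, after some loops are accelerated, finitely many paths suffice for all valuations. Stretches that contain no lower arc are handled by acceleration, and the others by cutting.

### A. Accelerating free loops

A path is *free* if no clock is both reset in it and tested by one of its lower atoms. Put $\Lambda=(|E|+1)|L|$.

Let $c$ be a free loop of length at most $\Lambda$, and let $R$ be the set of clocks it resets. Let $\tilde c$ be $c$ with all atoms on $R$ deleted. Let $\varphi_c$ be the conjunction of the constraints $\theta>0$, over the upper atoms of $c$ with term $\theta$ that test a clock of $R$ before its first reset in $c$.

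The *petal* of $c$ is a new loop spelling $c\,c\,\tilde c\,c$ at the same location, with fresh intermediate locations and with $\varphi_c$ added to its first guard. Let $\hat{\mathcal A}$ be $\mathcal A$ with all petals added, and let $\hat L$ be its set of locations. Then $|\hat L|$ is at most exponential in a polynomial of $|\mathcal A|$.

Each constraint graph of $\hat{\mathcal A}$ is a subgraph of a constraint graph of $\mathcal A$. So $\hat{\mathcal A}$ also has descent at most $K$.

**Lemma 1.** A run along the petal of $c$ can be replaced by a run along a power of $c$ with the same first and last states. Hence $\mathrm{Sol}(\hat{\mathcal A})=\mathrm{Sol}(\mathcal A)$.

*Proof.* Let the first $c$ end at date $t$, and let $\tilde c$ end at date $t'$. Every atom of $c$ on a clock outside $R$ holds throughout $[t,t']$: a lower atom held in the first $c$, and an upper atom holds in the last. Every atom on $R$ is upper and holds for some value, so it holds for $0$.

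Keep the first $c$, and fire the second $c$ entirely at date $t$. This only decreases the tested values of the clocks of $R$, and it leaves them all at $0$.

If $t'>t$, repeat the following $m$ times: wait $(t'-t)/m$, then fire $c$ instantly. By $\varphi_c$ this is possible for large $m$.

Finally, fire the last $c$ at its original dates. The clocks of $R$ are no larger than in the original run, so this succeeds. It resets all of them, so the last state is unchanged. ∎

**Lemma 2.** A run of $\mathcal A$ along a free path can be replaced by a run of $\hat{\mathcal A}$ with the same first and last states and of length at most $4\Lambda\,3^{|E|}$.

*Proof.* The *digest* of a path keeps the first occurrence of each edge and erases loops from the pieces that follow these occurrences. It has the same endpoints, the same set of edges, and length at most $|E||L|$. Since first occurrences are kept in order, it has this property:

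(∗) If an edge $e$ occurs in the digest with no earlier reset of $x$, then the first occurrence of $e$ in the original path has no earlier reset of $x$.

We prove the bound $b_j=4\Lambda(3^j-1)$ by induction on the number $j$ of distinct edges of the free path $\sigma$. Note that $b_0=0$ and $b_j=3b_{j-1}+8\Lambda$. Let $S$ be the set of edges of $\sigma$ and $R$ the set of clocks they reset. Call a path *full* if it uses every edge of $S$.

Suppose $\sigma$ is not a product of three full paths. Taking shortest full prefixes splits it into at most three non-full paths and two edges, and induction applies.

Otherwise write $\sigma=\sigma_1\tau\sigma_3$, where $\sigma_1$ is the shortest full prefix, $\sigma_3$ is the shortest full suffix, and $\tau$ is full. The edges of $S$ then form a strongly connected graph. Let $\sigma_1$ end at date $t$ and $\tau$ at date $t'$. As in Lemma 1, the atoms of $S$ on clocks outside $R$ hold throughout $[t,t']$, and those on $R$ hold for $0$.

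We replace $\tau$. First fire its digest at date $t$. By (∗), each atom on $R$ meets either $0$ or a value no larger than one it met in the original run. Afterwards all clocks of $R$ are $0$. If $t'=t$, this completes the replacement.

If $t'>t$, some transition of $\tau$ has a positive delay. Let $\sigma'$ be the suffix of $\sigma$ that begins with this transition, from a location $\ell$. It is full. An upper atom that tests a clock not yet reset in $\sigma'$ meets a positive value, so its term is positive.

Extend the digest of $\sigma'$ by a simple path in $S$ back to $\ell$. This gives a free loop $c$ of length at most $\Lambda$ that resets exactly $R$, and $\varphi_c$ holds by (∗). Continue as follows.

1. At date $t$, go to $\ell$ by a simple path in $S$ and fire the part $c\,c$ of the petal.
2. At date $t'$, fire $\tilde c\,c$ and go to the end of $\tau$ by a simple path in $S$.

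Every atom on $R$ meets the value $0$, so this is a run.

In both cases the clocks of $R$ are $0$ at date $t'$. So $\sigma_3$ can be fired at its original dates, and it ends in the original state. Each of $\sigma_1$ and $\sigma_3$ consists of one edge and a non-full path, to which induction applies. The total length is at most
$$2(b_{j-1}+1)+|E||L|+2|L|+4\Lambda\le b_j.\qquad∎$$

### B. Cutting between repeated factors

**Lemma 3.** Let $\pi=\alpha W\gamma W\beta$ be an accepting path of $\hat{\mathcal A}$, where $W=W_1\cdots W_{2K+3}$. Suppose that every block $W_i$ contains a lower arc and resets exactly the same set $R$ of clocks, and that $\gamma$ resets only clocks of $R$. If $\pi$ is feasible for $v$, so is $\pi'=\alpha W\beta$.

*Proof.* The parameter constraints of $\pi'$ occur in $\pi$. By Fact 1, it suffices to lift each simple cycle $C$ of $G(\pi')$ to a closed walk of $G(\pi)$ with the same weight and strictness.

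The arcs of $G(\pi')$ have the following counterparts in $G(\pi)$.

- An arc inside $\alpha$ or inside $\beta$ is unchanged.
- An arc inside $W$ occurs in both copies of $W$.
- An arc between $\alpha$ and $W$ occurs at the first copy. If its clock is outside $R$, it also occurs at the second copy.
- An arc between $W$ and $\beta$ occurs at the second copy.
- An arc between $\alpha$ and $\beta$ has its clock outside $R$, so it is unchanged.

If $C$ lies inside $W$, we use the first copy. Otherwise we lift each strand of $C$ in $W$, with its entering and leaving arcs.

A strand from $\alpha$ to $\alpha$ goes to the first copy. A strand from $\beta$ to $\beta$ goes to the second. A strand from $\alpha$ to $\beta$ goes to the first copy, and is followed by the steps from its last position to the same position in the second copy. These steps have weight $0$ and are not strict.

A strand from $\beta$ to $\alpha$ enters and leaves by upper arcs. If the clock of the leaving arc is outside $R$, the strand goes to the second copy.

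Suppose instead that this clock is in $R$. It is reset in $W_1$, so the strand ends in $W_1$. The entering arc ends at the last reset in $W$ of some clock, so the strand starts in $W_{2K+3}$. No arc inside $W$ jumps over a block. The first visits of the strand to $W_{2K+3},W_{2K+1},\dots,W_1$ therefore occur in this order. The even blocks between them contain lower arcs. This is a descent of length $K+1$ in $\pi'$, which is impossible. ∎

### C. Polyhedral solution sets

**Lemma 4.** One can compute from $\mathcal A$ and $K$ an integer $N$, with $\log N\le 2^{\mathrm{poly}(|\mathcal A|)}\log(K+2)$, such that every $v\in\mathrm{Sol}(\mathcal A)$ has a feasible accepting path in $\hat{\mathcal A}$ of length less than $N$.

*Proof.* Let $\pi$ be a shortest accepting path of $\hat{\mathcal A}$ that is feasible for $v$.

Consider a free factor of $\pi$, and remove the incomplete petals at its ends. By Lemma 1 the rest unfolds into a free path of $\mathcal A$, to which Lemma 2 applies. By minimality of $\pi$, the factor has length at most $b=4\Lambda3^{|E|}+8\Lambda$.

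So every factor of length $b+1$ resets some clock and also has a lower atom on it. Among $H$ consecutive such factors, two have the same such clock. Hence every factor of length $N_0=H(b+1)$ contains a lower arc.

We now construct $N_0\le N_1\le\cdots$ such that every factor of $\pi$ of length $N_j$ resets more than $j$ clocks. This holds for $j=0$. Given $N_j$, put $m=(2K+3)N_j$.

The *effect* of a factor is the relation between the first and last states of the runs along it, under $v$. We count the effects of the factors of $\pi$ of length $m$. The runs along such a factor are described by difference constraints on its $m+1$ dates and on the dates of the last resets before it. The effect is determined by the two end locations and by the projection onto $2H$ dates: the start, the end, and the last reset of each clock at the start and at the end.

Let $k$ be the number of terms in $\mathcal A$. A simple path in this system has as weight a combination of these terms with integer coefficients of absolute value at most $m+H$. It may also be strict, or absent. By Fact 1, the number of effects is at most
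$$Q=|\hat L|^2\,(2m+2H+1)^{4H^2(k+1)}.$$

Put $N_{j+1}=(Q+1)m$, and suppose that a factor of this length resets a set $R$ of at most $j+1$ clocks. Each of its subfactors of length $N_j$ then resets exactly $R$ and contains a lower arc.

Split the factor into $Q+1$ pieces of length $m$. Two pieces $W$ and $W'$ have the same effect, say $\pi=\alpha W\gamma W'\beta$. Then $\alpha W\gamma W\beta$ is feasible, and so is $\alpha W\beta$ by Lemma 3. This contradicts minimality.

No factor resets more than $|X|$ clocks, so $N=N_{|X|}$ works. Each stage multiplies $\log((K+2)N_j)$ by at most a polynomial in $|\mathcal A|$, which gives the bound. ∎

An *$N$-cell* is a class of valuations that give the same sign (negative, zero or positive) to every term $\sum_\theta n_\theta\theta$, where $\theta$ ranges over the terms of $\mathcal A$ and the $n_\theta$ are integers with $|n_\theta|\le N$. There are finitely many $N$-cells, and each is a convex polyhedron.

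**Theorem 1.** If $\mathcal A$ has descent at most $K$, then $\mathrm{Sol}(\mathcal A)$ is a union of $N$-cells, for $N$ as in Lemma 4. In particular it is polyhedral.

*Proof.* In the graph of a path of length less than $N$, a simple cycle has at most $N$ arcs. By Fact 1, two valuations in the same $N$-cell have the same feasible accepting paths of length less than $N$ in $\hat{\mathcal A}$. Lemmas 1 and 4 conclude. ∎

## IV. The frontier of polyhedral synthesis

We now show that a long descent yields a loop whose number of iterations can be forced by the parameters. All cycles in this section are simple cycles of $G^+$.

### A. Pumps

A *cut* separates two consecutive positions. The *label* of an arc is either "step" or its clock together with its kind, lower or upper. All arcs on a given clock that cross a given cut have the same left end. So a simple cycle crosses a cut at most once with each label. It crosses leftwards at most $H$ times, and rightwards equally often.

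The *profile* of a cycle at a cut that it crosses consists of the location at the cut and a map. The map sends the label of each leftward crossing to the label of the next crossing of that cut. There are at most $\Pi=|L|(H+2)^H$ profiles.

The *balance* of a cycle over a factor is the number of its upper arcs that jump over the factor, minus the number of its lower arcs that do.

**Definition 5.** A *pump* is an accepting path $\pi=\alpha c\beta$ with a simple cycle $C$ of $G^+(\pi)$ such that:

1. $C$ crosses both cuts that delimit $c$, with the same profile;
2. $C$ visits $c$, and $c$ contains a lower arc;
3. the balance of $C$ over $c$ is at most $0$.

Put $q=\Pi+4H+2$, $\nu=(2H+1)^2(q+2)$ and $K_0=2\nu^H$.

**Lemma 5.** If $\mathcal A$ has a descent of length $K_0$, then it has a pump.

*Proof.* Let $C$ and $u_0>\dots>u_{K_0}$ be the descent.

*Blocks with equal reset sets.* The intervals $(u_{2h+2},u_{2h}]$ give $\nu^H$ consecutive factors, each containing a lower arc. Split them into $\nu$ groups of equally many factors. If some group resets fewer clocks than the whole, repeat inside that group. This happens at most $H-1$ times.

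We obtain $\nu$ consecutive blocks that reset the same set $R$. Each contains a lower arc and a chosen position $u_i$, and $C$ visits the chosen positions from right to left.

*A leftward strand.* Call an arc *short* if it is a step or its clock is in $R$, and *long* otherwise. A short arc jumps over no block. A long arc with an end in the blocks has its other end to the left of all of them, so $C$ has at most $2H$ such arcs. Hence some $(2H+1)(q+2)$ consecutive blocks contain no end of a long arc of $C$.

The cycle has at most $2H$ strands in the union of these blocks. One turn starting from $u_0$ meets them in at most $2H+1$ pieces, and one piece contains at least $q+2$ chosen positions. Let $\Omega$ consist of $q$ consecutive blocks strictly between the blocks of its first and last chosen positions. Number them $1,\dots,q$ from left to right.

This piece passes from the right of $\Omega$ to its left by short arcs. So $C$ has a strand $D$ in $\Omega$ that enters from the right and leaves to the left. It visits every block of $\Omega$.

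An arc of $C$ that jumps over a block of $\Omega$ is long, so it jumps over all of $\Omega$. Thus $C$ has the same balance $s$ over every union of consecutive blocks of $\Omega$.

*Removing a positive balance.* If $s\le0$, we keep $C$. Suppose $s>0$. The cycle crosses the left cut of $\Omega$ equally often in both directions. So the strands that traverse $\Omega$ rightwards outnumber those that traverse it leftwards by $s$. Let $F$ be a rightward one. It is vertex-disjoint from $D$.

Starting with $h=1$, we maintain the following situation. The path $F$ starts in a block numbered at most $h$ and ends in a block numbered above $q-h$, and $D$ does the reverse.

Both paths visit the blocks $h$, $h+1$, $q-h$ and $q-h+1$. So the first two of these blocks contain positions $a<a'$ with $a\in D$, $a'\in F$, and no vertex of $F\cup D$ between them. Likewise the last two contain positions $b<b'$ with $b\in F$, $b'\in D$, and no vertex of $F\cup D$ between them.

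If $a'$ precedes $b$ on $F$ and $b'$ precedes $a$ on $D$, we stop and replace $C$ by the simple cycle
$$a\xrightarrow{\text{steps}}a'\xrightarrow{F}b\xrightarrow{\text{steps}}b'\xrightarrow{D}a .$$
Otherwise, we truncate $F$ at $b$ if $b$ precedes $a'$, and we truncate $D$ at $a$ if $a$ precedes $b'$. The situation then holds for $h+1$.

While $h\le2H$, each truncation removes a crossing of the cut between blocks $2H+1$ and $2H+2$. There are initially at most $2H$ such crossings, and at least two always remain. So we stop with $h\le2H$. The new cycle has only short arcs, so its balance is $0$.

*Conclusion.* In both cases the cycle visits the $\Pi+2$ blocks $2H+1,\dots,q-2H$, with balance at most $0$. Two of the $\Pi+1$ cuts between these blocks have the same profile. The factor between them gives a pump. ∎

### B. From a pump to a non-polyhedral set

**Lemma 6.** If $\mathcal A$ has a pump, there is a PTA $\mathcal B\sqsubseteq\mathcal A$, with one simple loop and at most two parameters, such that $\mathrm{Sol}(\mathcal B^{\le1})$ is not polyhedral.

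*Proof.* Let $\pi=\alpha c\beta$ and $C$ be the pump, with balance $s\le0$.

*Two distinguished arcs.* Fix a lower arc $\lambda$ inside $c$. If $C$ uses all the steps between the ends of $\lambda$, replace these steps by $\lambda$; we still have a pump. So we may fix a step between the ends of $\lambda$ that is not in $C$. We call it the *slow step*.

The cycle visits $c$ and crosses the two cuts equally often. So it crosses the left cut by some arc that does not jump over $c$. Among the arcs of this kind, the number of rightward ones minus the number of leftward ones is $s\le0$. Hence $C$ has an upper arc $\mu$ whose right end is in $c$.

*Iterating the cycle.* Identify each arc with the atom or step at its right end, and call it *marked* if it is in $C$. For $m\ge1$, let $\pi_m=\alpha c^m\beta$. Let $C_m$ consist of the arcs of $G^+(\pi_m)$ given by the copies of the marked atoms and steps. We claim that $C_m$ is a simple cycle.

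Cut $C$ along the two cuts, insert $m$ copies of the middle piece, and glue loose ends with equal labels. A glued arc on clock $x$ joins a reset of $x$ to a marked atom on $x$ and passes over no reset of $x$. So the result is $C_m$. Every visited position has one incoming and one outgoing arc.

The piece over $\alpha$ has no closed component and joins its loose ends as the profile prescribes. Appending the middle piece preserves both properties, because it does so in $C$. Appending the piece over $\beta$ then closes a single cycle, as it does in $C$. This proves the claim.

Suppose the arc of a marked atom of $c$, on a clock $x$, crosses the left cut. Then $c$ resets $x$. Otherwise the arc with the same label at the right cut would jump over $c$, and this label would occur twice at the left cut. It follows that, in $\pi_m$, the marked arcs of each copy of $c$ after the first have their left ends in that copy or the previous one.

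*The automaton.* Let $\mathcal B$ be a chain spelling $\alpha c\beta$, with a loop spelling $c$ attached at the end of $\alpha c$. Its accepting paths are the $\pi_m$, so $\mathcal B\sqsubseteq\mathcal A$. We delete the parameter constraints, make all atoms non-strict, and choose new terms.

In each case below, we give every step of $\pi$ a *nominal duration*, which is $0$ for marked steps and is inherited by copies. Let $\Delta_m$ be the total nominal duration of $\pi_m$. The *span* of an arc is the nominal time between its ends.

By the observation above, a marked atom of $\mathcal B$ that comes from a non-jumping arc of $C$ has the same span in every occurrence and for every $m$. We take this span as its term. A marked atom that comes from an arc jumping over $c$ has span $\Delta_m-\rho$, with $\rho$ independent of $m$. We give it the term $T-\rho$. The term $T$ is chosen below, and it equals $1$ whenever the deadline arc is marked.

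Let $d$ be a parameter. If $\lambda$ is unmarked, it gets the term $d$. All other unmarked lower atoms get $0$, and all unmarked upper atoms get $1$. Spans telescope around a cycle, so
$$\text{weight}(C_m)=s\,(T-\Delta_m). \tag{1}$$
The slow step will last at least $d$, so the term of $\lambda$ is always at least $d$. The $m$ copies of $\lambda$ are disjoint. Hence, under the deadline,
$$\pi_m\text{ feasible}\ \Longrightarrow\ md\le1. \tag{2}$$

*Case $s<0$.* The slow step lasts $d$, all other steps last $0$, and $T=1$. Then $\Delta_m=md$. If $\pi_m$ is feasible, (1) gives $md\ge1$, and (2) then gives $md=1$. Conversely, for $d=1/m$ the nominal timing is a run. So $\mathrm{Sol}(\mathcal B^{\le1})=\{1/m:m\ge1\}$, which is not polyhedral.

*Case $s=0$.* Every unmarked step lasts $2d$. Put $T=1$ if the deadline arc is marked, and $T=1-d$ otherwise. Let $\delta$ be a second parameter. Subtract $d$ from the term of $\mu$ in the chain, and add $\delta$ to the term of $\mu$ in the loop.

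The weight of $C_m$ becomes $(m-1)\delta-d$. So feasibility of $\pi_m$ implies $m\delta\ge d$. With (2), every solution satisfies
$$\delta\ge d^2. \tag{3}$$

Conversely, let $m\ge2$. Choose $d=d_m>0$ so that $\Delta_m=T$, and put $\delta=\delta_m=d_m/(m-1)$. We postpone each position from its nominal date by a shift.

Off $C_m$ the shift is $0$. On $C_m$ it is $d$ at the head of the first copy of $\mu$. Following the cycle, it drops by $\delta$ across each other copy of $\mu$ and is otherwise constant. It is therefore $0$ at the tail of the first copy, and always lies in $[0,d]$.

The new dates satisfy every constraint of $C_m$ with equality. Every unmarked step lasts at least $d$, so the unmarked lower atoms hold. The total duration is $1$ if the deadline arc is marked, and at most $T+d=1$ otherwise. So the deadline and the unmarked upper atoms hold. Thus $(d_m,\delta_m)$ is a solution. Moreover $d_m\to0$ and $\delta_m/d_m\to0$.

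Suppose the solution set is polyhedral. One of its convex pieces contains infinitely many of these points. Its closure $Z$ in $\mathbb R^2$ contains the origin, and it satisfies (3) because the rational points of the piece are dense in $Z$.

An inequality of $Z$ that is tight at the origin is homogeneous. It holds at infinitely many points $(1,\delta_m/d_m)$, and hence at $(1,0)$. The other inequalities hold near the origin. So $Z$ contains $(d,0)$ for small $d>0$, which contradicts (3). ∎

### C. The dichotomy

**Theorem 2.** For every PTA $\mathcal A$, the following are equivalent.

1. $\mathcal A$ has bounded descent.
2. For every $\mathcal B\sqsubseteq\mathcal A$ and every term $\theta$, the sets $\mathrm{Sol}(\mathcal B)$ and $\mathrm{Sol}(\mathcal B^{\le\theta})$ are polyhedral.
3. For every $\mathcal B\sqsubseteq\mathcal A$ with one simple loop and at most two parameters, $\mathrm{Sol}(\mathcal B^{\le1})$ is polyhedral.
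4. $\mathcal A$ has no pump.
5. The descent of $\mathcal A$ is less than $K_0$.

*Proof.* Theorem 1, applied to $\mathcal B$ and $\mathcal B^{\le\theta}$, gives $1\Rightarrow2$. Lemma 6 gives $3\Rightarrow4$, and Lemma 5 gives $4\Rightarrow5$. The implications $2\Rightarrow3$ and $5\Rightarrow1$ are immediate. ∎

**Corollary 1.** Consider the classes of PTAs that contain, with each member $\mathcal A$, every $\mathcal B\sqsubseteq\mathcal A$ and the PTA $\mathcal A^{\le1}$. The PTAs of bounded descent form the largest such class in which all EF solution sets are polyhedral.

*Proof.* They form such a class by Section II-E and Theorem 1. Every member of any such class satisfies item 3 of Theorem 2. ∎

**Theorem 3.** Whether a PTA has bounded descent is decidable in PSPACE. For PTAs of bounded descent, with or without a deadline, EF-synthesis is solvable in doubly exponential time and EF-emptiness is in EXPSPACE.

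*Proof.* To detect a pump, we guess the path and the cycle from left to right. We store the current location, the labels that cross the current cut, and how they are joined on its left. At each position we guess which arcs have an end there, and we check the following.

- The right end of an arc on a clock is a matching atom, and its left end is a reset of that clock.
- No arc passes over a reset of its clock, and steps join consecutive positions.
- The position has one incoming and one outgoing arc, or none.
- A closed component appears exactly once, with no other arc pending or starting later.

We also guess the two cuts, store the first profile, and record the clocks reset since the first cut. This suffices to check Definition 5, since the jumping arcs are those that cross the second cut on a clock not reset in $c$. The space used is polynomial, and Savitch's theorem gives the first claim.

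If the descent is bounded, Theorem 1 applies with $K=K_0$, so $\log N$ is exponential. A rational polyhedron in dimension $M$ whose inequalities each have bit size at most $\phi$ is generated by points and rays of bit size polynomial in $M$ and $\phi$ [Sch86, Theorem 10.2]. Averaging at most $M+1$ affinely independent points gives a relative interior point of polynomial size. So every $N$-cell contains a valuation of exponential bit size.

Enumerate all valuations of this size. For each one, decide reachability in the resulting timed automaton, in space polynomial in its size [AD94]. Output the $N$-cell of each successful valuation. This takes exponential working space and doubly exponential time. For a deadline $\theta$, apply the same procedure to $\mathcal A^{\le\theta}$. ∎

The deadline may be a fresh parameter. Under bounded descent, the infimum of the times needed to reach the target (see [ABPP19]) is therefore a computable piecewise affine function on $\mathrm{Sol}(\mathcal A)$.

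## V. Proof of concept: invariants with minimal delays

### A. Subclasses of bounded descent

**Proposition 1.** Each of the following conditions implies bounded descent.

1. On accepting paths, no clock is reset strictly between the ends of a lower arc.
2. No edge that lies on a loop has a lower atom.
3. No edge that lies on a loop has an upper atom.

*Proof.* A descent of length $k$ needs $k$ distinct lower arcs in the graph and $k$ distinct upper arcs in the cycle. This settles items 2 and 3.

For item 1, follow a simple cycle from its leftmost position. Until its first upper arc, it moves right and skips no position that resets a clock. That upper arc therefore ends at a position already visited, and closes the cycle. So the descent is at most $1$. ∎

Item 1 covers $\mathrm{PTA}_I^U$ and all one-clock PTAs. It also covers *minimal-delay PTAs*: those whose upper atoms are arbitrary and whose lower atoms all test one clock $w$ that every edge resets. This class adds to $\mathrm{PTA}_I^U$ the ability to give each action a parametric duration.

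**Example 2.** A streaming server must send two sound packets by time $p_D$, and may send any number of video packets before each. Sound and video packets take at least $p_s$ and $p_v$ time units. A clock $y$, reset at the end of each video packet, obeys the invariant $y\le p_b$. The solution set is
$$(2p_s\le p_b\ \wedge\ 2p_s\le p_D)\ \vee\ (p_s+p_v\le p_b\ \wedge\ 2p_s+p_v\le p_D),$$
according to whether video is sent between the two sound packets. Without lower bounds, every valuation would be a solution.

### B. The doubly exponential bound is necessary

**Proposition 2.** For each $k\ge3$ there is a minimal-delay PTA with $O(k)$ locations, edges, clocks and parameters, and with constants in $\{0,1\}$, whose solution set is not a union of fewer than $2^{2^{k-3}}$ convex sets.

*Proof.* We use clocks $w$, $g$ and $x_i,y_i^0,y_i^1$ for $1\le i\le k$. Every edge resets $w$. The first edge has guard $w=1$ and resets all clocks except the $y_i^1$. We count time from this edge.

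At each date $1,2,\dots$ the automaton fires $k$ edges, the first with guard $w=1$ and the others with guard $w\le0$. Edge $i$ checks $x_i\le p_i$. It reads a bit $b$ through the guard $y_i^b\le1$, and writes a bit $b'$ by resetting $y_i^{b'}$. Exactly the last written value can be read, and it is initially $0$.

Edge $i$ also receives a flag $f_i$ through the location, with $f_1=1$. If $b=1$, it may *spend*: it resets $x_i$ and sets $b'=0$ and $f_{i+1}=f_i$. If it does not spend, it sets $b'=b\vee f_i$ and $f_{i+1}=0$. An edge that sets $f_{k+1}=1$ checks $g\le p_D$ and enters $\ell_f$.

The *$i$-marks* are date $0$ and the dates at which $f_i=1$. Suppose they are at least $n$ apart, for a positive integer $n$, and put $e=\lfloor p_i\rfloor-n$. Consider two consecutive $(i+1)$-marks, separated by $r$ gaps between $i$-marks. The clock $x_i$ is reset at both. The bit can be raised only at the $r-1$ interior $i$-marks, so $x_i$ is reset at most $r-1$ times after the first mark. Hence $rn\le(r-1)(n+e)$. This forces $e\ge1$ and a distance of at least $n(1+\lceil n/e\rceil)$.

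This distance is attained when the $i$-marks are exactly $n$ apart. Spend at the offsets $j(n+e)$ for $1\le j<\lceil n/e\rceil$, and then at the offset $n(1+\lceil n/e\rceil)$.

Put $n_1=1$ and $n_{i+1}=n_i(n_i+1)$, and fix $p_i=n_i+1$ for $i<k$. Let $n=n_k\ge2^{2^{k-2}}$. By induction on $i$, this plane section of the solution set is
$$\{(p_k,p_D):\ e=\lfloor p_k\rfloor-n\ge1,\ \ p_D\ge n(1+\lceil n/e\rceil)\}.$$
The bound on $p_D$ strictly decreases for $e=1,\dots,\lfloor\sqrt n\rfloor$. The segment between any two of the corresponding corners leaves the set. So at least $\lfloor\sqrt n\rfloor$ convex sets are needed. ∎

### C. Undecidability for delays that span two transitions

**Proposition 3.** EF-emptiness is undecidable for PTAs with five clocks and one parameter in which the only lower atom is $w\ge1$ and every second transition resets $w$.

*Proof.* We reduce from the halting problem for two-counter machines. As in [ALR19] and earlier reductions, counters are encoded by multiples of a small parameter. The first edge requires $p>0$.

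Transitions alternate between *events* and *ticks*. A tick has guard $w=1$ and resets $w$. A round has four events, and event $i$ resets $x_i$. Its *phase* $\phi_i\in[0,1]$ is the value of $w$ at that event. The guard $x_i\le4+\kappa p$ on event $i$ says that its phase exceeds its previous phase by at most $\kappa p$. In the first round, events 1 and 3 have the guard $w\le0$.

Each later round simulates one instruction, guessing the outcome of a zero test. If the first counter changes by $\kappa\in\{-1,0,1\}$, we use $\kappa$ for $x_1$ and $-\kappa$ for $x_2$. Let $c_1$ be the sum of the changes so far. Then
$$0\le\phi_1\le c_1p\qquad\text{and}\qquad\phi_2\le1-c_1p .$$
So $c_1$ never becomes negative. A branch that claims $c_1=0$ adds $x_2\le0$ to the tick after event 2. This forces $\phi_2=1$, and hence $c_1=0$. The clocks $x_3$ and $x_4$ treat the second counter in the same way. The last tick of a halting round enters $\ell_f$.

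Every feasible accepting path is thus a halting computation. Conversely, a halting computation is simulated for small $p$ by taking all phases equal to their upper bounds. ∎

## VI. Conclusion

We determined the clock patterns for which reachability under a deadline always has a polyhedral solution set: they are the patterns of bounded descent. The criterion is decidable in PSPACE. When it holds, exact synthesis over unbounded rational parameters takes doubly exponential time, and outputs of doubly exponential size occur. In particular, the zero-time runs of $\mathrm{PTA}_I^U$ are not needed for exact synthesis, which remains possible when every action has a parametric duration.

**Future work.** Lemma 6 uses the deadline, and we have not classified the patterns for which plain reachability alone is always polyhedral. We also do not know which patterns of unbounded descent have decidable emptiness. The exact complexity of emptiness under bounded descent remains open, as do extensions to liveness and games.
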